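# Where On-Policy Distillation Stops: A Sharp Exponential-Moment Law for Loss Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation (OPD) often stalls with much of its loss remaining, and it has been unclear whether the student has then reached the limit of what it can represent. We determine how high the plateau can be for softmax students with frozen representations and arbitrary teachers. Let $X$ be the KL mismatch that a reference student accumulates along one of its own responses, so that its loss is $\mathbb E X$. We prove that the long-run average loss of OPD is at most $\log\mathbb E e^{X}$. For the forward KL loss this needs no further assumption. For the reverse KL loss it holds with $X$ multiplied by $e^{2b}$, where $b$ bounds the token-level log-probability ratios, and a factor exponential in $b$ is necessary. The bound is asymptotically attained, and no lower exponential moment controls the plateau. If $X\le\Lambda$ and $b\le1/\Lambda$, the worst ratio between the plateau and the reference loss is $\Theta(\Lambda e^{\Lambda/4})$. In the matching examples a nearly perfect student exists and all token probabilities are close to $1/2$, yet OPD converges to the same poor student from every initialization.

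## 1 Introduction

OPD trains a language model to match a teacher's next-token distributions on responses that the model samples itself (Agarwal et al., 2024; Lu, 2025). Zhao et al. (2026) report that its success depends strongly on the teacher. In their experiments, teachers obtained by reinforcement learning from the student removed 96.2% of the loss on average, while larger teachers removed 25.1%. In the stalled runs a gradient-based learning signal decayed early, which they call premature learning-signal collapse. In all runs the student's representations barely changed.

Their theorem covers a teacher that shares the student's parameterization and lies close to it, over a bounded time interval. It therefore does not apply to the runs that fail. They leave open whether a stalled student could reach a lower loss with the same parameterization, and whether limited representation change accounts for the plateau. Both points lead to one question:

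> *If the student's representations stay fixed, how far above the best achievable loss can OPD stop?*

The difficulty is that OPD does not descend its own loss. It differentiates the token losses and ignores how an update changes the prefixes that the student visits. Regret bounds compare it with a reference student evaluated on the prefixes visited during training, and an excellent reference can perform badly on those.

We answer the question with matching upper and lower bounds:

- **An exponential-moment bound.** The long-run average loss of OPD is bounded by a log exponential moment of any reference student's mismatch, taken under that student's own responses (Section 4.1). The teacher need not be representable or nearby, and no coverage of prefixes is assumed.
- **The worst-case ratio.** When the mismatch is at most $\Lambda$ on every response and token-level differences are small, OPD loses a factor $\Theta(\Lambda e^{\Lambda/4})$ in the worst case (Sections 4.2 and 5.1).
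- **Premature plateaus from every initialization.** Both bounds are attained at a unique, globally attracting equilibrium. Neither a warm start nor diagonal preconditioning avoids it (Section 5.1).
- **Two extensions.** The exponential-moment bound tolerates representation change. A stopping rule for rollouts reduces the exponential factor to a linear one, measured in squared total variation (Section 6).

## 2 Related Work

**On-policy distillation and its failures.** Jing et al. (2026) also observe plateaus with larger teachers and attribute them to teachers that lie outside the student's model family. Strauss et al. (2026) and Zhang et al. (2026) analyze the slow correction of tokens to which the student assigns little probability. Our main examples have no such tokens, and their plateaus lie far above the best fit in the family.

**Imitation learning under misspecification.** The guarantee for DAgger (Ross et al., 2011) evaluates the reference policy on the learner's state distributions. Convergence results for on-policy retraining assume strong convexity and limited sensitivity of the distribution to the parameters (Cheng and Boots, 2018; Perdomo et al., 2020). Laskey et al. (2017) show that on-policy sampling can settle on a worse policy than demonstrations do. Rohatgi et al. (2025) prove that next-token objectives must lose a factor linear in the horizon in squared Hellinger distance.

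The closest result is due to Liu et al. (2026, Section 3.1). They exhibit two policies, one exponentially better than the other, such that on-policy refitting from a random start keeps the worse one with constant probability. An exponential gap is thus already known. Their example uses a two-element class, a large loss at one state, and an unlucky initialization, and their upper bounds concern a different algorithm that maintains weights over a finite class. We bound the standard OPD update itself and find the exact size of the gap. Our lower bounds hold in a log-linear class, from every initialization, with arbitrarily small token losses.

**Tools.** We use the three-point identity for KL divergence (Chen and Teboulle, 1993), the distance potential of online gradient descent (Zinkevich, 2003), and the variational inequality of Donsker and Varadhan (1975). The key observation is that the term which a regret analysis discards from the three-point identity sums to the KL divergence between two response distributions. This is exactly the term needed to change measure.

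## 3 Preliminaries

### 3.1 On-policy distillation with frozen representations

**Notation.** A prompt $x$ is drawn from a fixed distribution on a finite set. A response $y$ has $H$ tokens from a finite vocabulary, and $s_i=(x,y_{<i})$ is its $i$th prefix. The teacher $\pi_T$ is any policy with positive token probabilities. The student is

$$\pi_\theta(a\mid s)\propto\pi_{\rm base}(a\mid s)\exp\langle\theta,\phi(s,a)\rangle,\qquad\theta\in\mathbb R^d,$$

where $\pi_{\rm base}$ is positive and the features $\phi$ are arbitrary. This covers training an output layer and training a network linearized at its initialization. We write $P_\theta,P_T$ for the laws of $(x,y)$ and $\mathbb E_\theta,\mathbb E_T$ for their expectations.

**On-policy distillation.** The token loss $\ell(\theta;s)$ is either the *reverse* loss $D_{\rm KL}(\pi_\theta(\cdot\mid s)\Vert\pi_T(\cdot\mid s))$ or the *forward* loss, with the arguments exchanged. The OPD loss and the detached gradient are

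$$\mathcal L(\theta)=\mathbb E_\theta\sum_{i=1}^H\ell(\theta;s_i),\qquad g(\theta)=\mathbb E_\theta\sum_{i=1}^H\nabla_\theta\ell(\theta;s_i).$$

The OPD flow is $\dot\theta=-g(\theta)$ with $\theta(0)=\theta_0$. It exists for all time because $g$ is smooth and grows at most linearly. For the reverse loss, dividing by $H$ gives the loss and flow of Zhao et al. (2026), whose learning signal is $\|g\|^2/(2\mathcal L)$. An *equilibrium* is a zero of $g$.

### 3.2 The mismatch of a reference student

Fix any parameter $\theta_*$, for example the best one. Write $\pi_*,P_*,\mathbb E_*$ for its policy, law and expectation, and put $\rho=\|\theta_0-\theta_*\|$. Define its *mismatch* along a response, and the log exponential moments of that mismatch, by

$$X=\sum_{i=1}^H\ell(\theta_*;s_i),\qquad\Psi_\lambda=\mathbb E_x\log\mathbb E_*\big[e^{\lambda X}\mid x\big].$$

Then $\mathbb E_*X=\mathcal L(\theta_*)$ and $\Psi_\lambda\ge\lambda\mathcal L(\theta_*)$. These quantities depend only on the teacher and the reference student.

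We say that $\theta$ has *token gap* at most $b$ if, for all $s$ and $a$,

$$\Big|\log\frac{\pi_\theta(a\mid s)}{\pi_*(a\mid s)}\Big|\le b,\qquad\Big|\log\frac{\pi_\theta(a\mid s)}{\pi_T(a\mid s)}\Big|\le b.$$

This condition concerns single tokens. It permits response probabilities that differ by a factor exponential in $H$.

## 4 The Height of the Loss Plateau

### 4.1 An Exponential-Moment Bound

**Theorem 4.1 (Exponential-moment bound).** For the forward loss, let $\kappa=1$. For the reverse loss, let $\kappa=e^b$, where $b$ bounds the token gap of the parameters concerned. Then

$$\mathcal L(\theta)\le\Psi_{\kappa^2}+\kappa\langle g(\theta),\theta-\theta_*\rangle.\tag{4.1}$$

Consequently, every equilibrium has loss at most $\Psi_{\kappa^2}$, and for every $t>0$ the OPD flow satisfies

$$\boxed{\ \frac1t\int_0^t\mathcal L(\theta(u))\,du\ \le\ \Psi_{\kappa^2}+\frac{\kappa\rho^2}{2t}.\ }\tag{4.2}$$

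The proof is in Appendix B.1, together with a version for stochastic updates of finite size.

The bound has a direct interpretation. The quantity $\Psi_1$ is the largest value of $\mathbb E_QX-D_{\rm KL}(Q\Vert P_*)$ over response laws $Q$ with the given prompt distribution. OPD thus competes with a reference student whose responses may be steered toward its mistakes, at a price of one unit of loss per nat of steering.

**Corollary 4.2 (When OPD is near-optimal).**

1. Suppose $\pi_T=\pi_{\theta_*}$, at any distance $\rho$. Then $\mathcal L(\theta(t))\to0$, and (4.2) holds with $\Psi_{\kappa^2}=0$ and $b=\rho\max_{s,a,a'}\|\phi(s,a)-\phi(s,a')\|$.
2. Suppose that, under $P_*$ and given the prompt, $X$ is a sum of independent terms in $[0,\Lambda_0]$. Then $\Psi_{\kappa^2}\le\frac{e^{\kappa^2\Lambda_0}-1}{\Lambda_0}\mathcal L(\theta_*)$, whatever the response length.

With frozen representations, a representable teacher therefore never produces a permanent plateau. If the mismatch consists of small independent pieces, the plateau is within a factor of about $\kappa^2$ of the reference loss.

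### 4.2 The Worst-Case Ratio

If $X\le\Lambda$, Theorem 4.1 with $\kappa$ near one gives a ratio of about $e^\Lambda/\Lambda$. A finer argument reduces the exponent by a factor of four.

**Theorem 4.3 (Approximation ratio).** Suppose $X\le\Lambda$ on every response and $\theta$ has token gap at most $b$. Put $\kappa=e^{2b}$ and $\Lambda'=\kappa^2\Lambda$. For either loss,

$$\mathcal L(\theta)\le\kappa^2e^{2+e^b}\Big(1+\frac{\Lambda'}4\Big)e^{\Lambda'/4}\,\mathcal L(\theta_*)+\kappa\Big(1+\frac{\Lambda'}2\Big)\langle g(\theta),\theta-\theta_*\rangle.\tag{4.3}$$

In particular, if $\Lambda\ge1$ and $b\le1/\Lambda$, the loss at an equilibrium and the long-run average loss of the flow are $O(\Lambda e^{\Lambda/4})\,\mathcal L(\theta_*)$, with a universal constant.

The proof is in Appendix B.2. The exponent comes from a balance of two contributions to $\langle g,\theta-\theta_*\rangle$. A response with mismatch $\Lambda$ pulls the student away from the reference with strength at most $\Lambda/2$. Making that response $e^K$ times more likely creates a restoring pull of about $2K$. The two balance at $K=\Lambda/4$.

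## 5 Premature Learning-Signal Collapse

### 5.1 Globally Attracting Plateaus

Call an instance with one prompt, two tokens and a reference $\theta_*$ a *$b$-trap* if it has the following properties.

- **(T1)** The field $g$ has exactly one zero $\bar\theta$.
- **(T2)** Every solution of $\dot\theta=-D(t)g(\theta)$ converges to $\bar\theta$. Here $D(t)$ is any continuous diagonal matrix whose diagonal entries stay in a compact subset of $(0,\infty)$.
- **(T3)** Every such solution enters and remains in a box containing $\theta_*$ and $\bar\theta$. On this box the token gap is at most $b$, and all student and teacher token probabilities are within $b$ of $1/2$.

**Theorem 5.1 (Both bounds are sharp).** Fix either loss and any $b\in(0,1]$.

**(a)** For all $\lambda,\varepsilon\in(0,1)$ there is a $b$-trap with $\mathcal L(\theta_*)\le\varepsilon$ and $\Psi_\lambda\le\varepsilon$, but

$$\mathcal L(\bar\theta)\ge\max\{1/\varepsilon,\ (1-\varepsilon)\Psi_1\},\qquad{\rm TV}(P_{\bar\theta},P_T)\ge1-\varepsilon.$$

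**(b)** For every $\Lambda\ge16$ there is a $b$-trap with $X\le\Lambda$ on every response and

$$\mathcal L(\theta_*)\le2000\,e^{-\Lambda/4},\qquad\mathcal L(\bar\theta)\ge\Lambda/10,\qquad{\rm TV}(P_{\bar\theta},P_T)\ge1/2.$$

Its dimension $d$ and response length $H$ are polynomial in $\Lambda$ and $1/b$.

The proof is in Appendix C. Part (a) shows that the plateau can nearly equal $\Psi_1$ while a prescribed lower exponential moment is negligible. Part (b) and Theorem 4.3 identify the worst-case ratio as $\Theta(\Lambda e^{\Lambda/4})$ for $b\le1/\Lambda$. At fixed $b$, the ratio in (b) is $\exp(H^{\Omega(1)})$.

**The collapse is premature.** Along every run in a trap, the learning signal tends to zero while the loss tends to $\mathcal L(\bar\theta)$. The same features support a student with almost no loss. A run started at that student leaves it, and its loss rises to the same plateau. No warm start, including supervised fine-tuning, changes the limit.

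**The mechanism.** Each response first attempts to climb a ladder. A successful climb leads to a burst of tokens on which the reference disagrees with the teacher. The teacher and the reference almost never get there. Each parameter controls one rung of the ladder and one token of the burst, and fitting the token makes the rung easier to climb. The detached gradient sees the better fit but not the cost of reaching the burst more often. Each rung that opens sends more responses into the burst, which strengthens the pull on the next rung.

### 5.2 Saturation under the Reverse Loss

The reverse loss has a second failure mode, caused by the small gradients of a confident softmax. It explains why the token gap enters Theorem 4.1 for this loss only.

**Proposition 5.2.** For the reverse loss and every $b\ge12$, there is an instance with $H=d=1$ and an equilibrium $\bar\theta$ of token gap at most $b$, such that $\mathcal L(\bar\theta)\le\Psi_\lambda$ requires $\lambda\ge e^{b/2}/(4b^2)$.

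The proof is in Appendix D.

## 6 Representation Changes and Stopped Rollouts

This section concerns the reverse loss. Both proofs are in Appendix D.

**The bound tolerates representation change.** Consider any student with differentiable logits $z_\theta(s,a)$. Measure its departure from linearity by

$$\epsilon_\theta=\langle\nabla_\theta z_\theta,\theta-\theta_*\rangle-(z_\theta-z_{\theta_*}),\qquad\zeta(\theta)^2=\mathbb E_\theta\sum_i{\rm Var}_{a\sim\pi_\theta(\cdot\mid s_i)}\,\epsilon_\theta(s_i,a).$$

**Proposition 6.1.** If $\theta$ has token gap at most $b$, then

$$\mathcal L(\theta)\le2\Psi_{e^{2b}}+2e^{3b}\zeta(\theta)^2+2e^b\langle g(\theta),\theta-\theta_*\rangle.$$

**Stopping removes the exponential factor.** Return to frozen representations. Let $\tau$ be the first $i$ at which $P_\theta(y_{\le i}\mid x)\ge e^2P_T(y_{\le i}\mid x)$, or $H$ if there is none. Train only on the tokens up to $\tau$:

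$$g^{\rm stop}(\theta)=\mathbb E_\theta\sum_{i\le\tau}\nabla_\theta\ell(\theta;s_i).$$

This rule uses only log-probabilities that OPD already computes. Related devices are the shortened rollouts of Zhou et al. (2026) and the clipped prefix ratios of Liu et al. (2026).

**Proposition 6.2.** If $X\le\Lambda$ and $\theta$ has token gap at most $b$, then

$${\rm TV}(P_\theta,P_T)^2\le2e^{2+2b}(1+\Lambda)\,\mathcal L(\theta_*)+e^b\langle g^{\rm stop}(\theta),\theta-\theta_*\rangle.$$

On the instances of Theorem 5.1(b), stopped updates projected onto the box in (T3) therefore reach average squared total variation $O(\Lambda e^{-\Lambda/4})$ with small enough steps. Ordinary OPD converges to a value of at least $1/4$.

## 7 Conclusion

With frozen representations, OPD competes with an exponential moment of the best student's mismatch, and in the worst case with nothing smaller. A permanent plateau requires some representation error. Its height can nevertheless exceed that error exponentially when the error is concentrated in rare, long bursts. A vanishing learning signal alone is therefore no certificate that the student has run out of capacity.

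The results have limits. The upper bounds concern equilibria and time averages. The sharp constants for the reverse loss, and the exponent $1/4$ for either loss, are established for small token gaps. The lower bounds cover diagonal preconditioning but not momentum. Our examples are synthetic, and we do not claim that the plateaus observed by Zhao et al. (2026) are of this kind. The theory suggests a measurement for investigating this: the upper tail of a student's cumulative mismatch per response.

## Appendix A. Per-prefix inequalities

Fix a prefix $s$. Let $q,p,r$ be the next-token distributions of $\pi_\theta,\pi_*,\pi_T$, respectively. Write

$$\ell=\ell(\theta;s),\quad\ell_*=\ell(\theta_*;s),\quad k=D_{\rm KL}(q\Vert p),\quad G=\langle\nabla_\theta\ell(\theta;s),\theta-\theta_*\rangle.$$

**Lemma A.1.** Let $b$ bound the token gap of $\theta$. For every $\kappa\ge1$ under the forward loss, and every $\kappa\ge e^b$ under the reverse loss,

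$$\ell+k\le\kappa G+\kappa^2\ell_*.\tag{A.1}$$

For either loss, $\kappa=e^{2b}$ and every $\alpha\in(0,1]$,

$$\kappa G\ge2(1-\alpha)k-\frac{\kappa^2\ell_*}{2\alpha}.\tag{A.2}$$

*Proof.* Put $u=\log(q/p)$, $v=\log(q/r)$ and $\xi=u-v=\log(r/p)$. The derivative of the logits in the direction $\theta-\theta_*$ equals $u$ up to an additive constant. Hence

$$G=\mathbb E_qu-\mathbb E_ru\quad\text{(forward)},\qquad G={\rm Cov}_q(u,v)\quad\text{(reverse)}.$$

*Variance comparisons.* For positive distributions $p_0,p_1$, let $m_t\propto p_0^{1-t}p_1^t$ be their geometric mixtures. Taylor's formula for the log normalizer gives

$$D_{\rm KL}(p_0\Vert p_1)=\int_0^1(1-t)\,{\rm Var}_{m_t}\big(\log(p_1/p_0)\big)\,dt.$$

A geometric mixture of $q$ with $p$ or $r$ has the form $qe^{tf}/C$, where $|f|\le b$ and $\mathbb E_qe^f=1$. Here $e^{-(1-t)b}\le C\le1$, so the mixture lies between $e^{-b}q$ and $e^bq$. A geometric mixture of $p$ and $r$ is at least $e^{-b}q$, since its normalizer is at most one. Finally, $m\le Cm'$ implies ${\rm Var}_m\le C\,{\rm Var}_{m'}$, because ${\rm Var}_mf=\min_c\mathbb E_m(f-c)^2$. Therefore

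$${\rm Var}_qu\ge2e^{-b}k,\qquad{\rm Var}_q\xi\le2e^b\ell_*,\qquad2e^{-b}D_{\rm KL}(q\Vert r)\le{\rm Var}_qv\le2e^bD_{\rm KL}(q\Vert r).\tag{A.3}$$

*Proof of (A.1).* For the forward loss, $G=k+\ell-\ell_*$ exactly. For the reverse loss,

$$G=\tfrac12\big({\rm Var}_qu+{\rm Var}_qv-{\rm Var}_q\xi\big)\ge e^{-b}(k+\ell)-e^b\ell_*.$$

The inequality $G\ge\kappa^{-1}(k+\ell)-\kappa\ell_*$ only weakens as $\kappa$ grows.

*Proof of (A.2).* For any distribution $m$ between $e^{-b}q$ and $e^bq$, Young's inequality and (A.3) give

$${\rm Cov}_m(u,v)\ge(1-\alpha){\rm Var}_mu-\frac{{\rm Var}_m\xi}{4\alpha}\ge2(1-\alpha)e^{-2b}k-\frac{e^{2b}\ell_*}{2\alpha}.$$

For the reverse loss take $m=q$. For the forward loss use $G=\int_0^1{\rm Cov}_{m_t}(u,v)\,dt$ with $m_t\propto re^{tv}$. ∎

## Appendix B. Proofs of the upper bounds

### B.1 The exponential-moment bound

*Proof of Theorem 4.1.* Sum (A.1) along a response and take $\mathbb E_\theta$. By the chain rule, the terms $k$ add up to $D_{\rm KL}(P_\theta\Vert P_*)$. Thus

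$$\mathcal L(\theta)\le\kappa\langle g(\theta),\theta-\theta_*\rangle+\kappa^2\mathbb E_\theta X-D_{\rm KL}(P_\theta\Vert P_*).$$

Apply the Donsker–Varadhan inequality $\mathbb E_Qf-D_{\rm KL}(Q\Vert P)\le\log\mathbb E_Pe^f$ for each prompt, with $f=\kappa^2X$. This gives (4.1).

Along the flow, $\frac d{dt}\frac12\|\theta-\theta_*\|^2=-\langle g(\theta),\theta-\theta_*\rangle$. Therefore

$$\int_0^t\langle g(\theta(u)),\theta(u)-\theta_*\rangle\,du\le\rho^2/2,\tag{B.1}$$

and (4.2) follows. ∎

**Stochastic updates.** Let $\theta_{m+1}$ be the projection of $\theta_m-\eta\hat g_m$ onto a closed convex set containing $\theta_0$ and $\theta_*$. Suppose $\hat g_m$ has conditional mean $g(\theta_m)$ and second moment at most $C^2$. Expanding $\|\theta_m-\eta\hat g_m-\theta_*\|^2$ and telescoping gives

$$\frac1n\sum_{m<n}\mathbb E\langle g(\theta_m),\theta_m-\theta_*\rangle\le\frac{\rho^2}{2\eta n}+\frac{\eta C^2}2.$$

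This can replace (B.1) throughout, with $b$ bounding the token gap on the convex set. The same inequality holds with $g^{\rm stop}$ in place of $g$.

*Proof of Corollary 4.2.* In part 1 we have $X=0$, so (4.1) gives $\langle g(\theta),\theta-\theta_*\rangle\ge0$ at every $\theta$. The distance to $\theta_*$ is therefore at most $\rho$ for all time, which gives the stated token gap. By (4.2), $\mathcal L(\theta(t))$ is integrable. It is also Lipschitz in $t$, since the trajectory is bounded, so it tends to zero.

In part 2, each term $X_j$ satisfies $e^{\lambda X_j}\le1+(e^{\lambda\Lambda_0}-1)X_j/\Lambda_0$ by convexity. Take expectations, multiply over $j$, and use $\log(1+z)\le z$. ∎

### B.2 Proof of Theorem 4.3

Write $\mathcal G=\kappa\langle g(\theta),\theta-\theta_*\rangle$, $\epsilon=\kappa^2\mathcal L(\theta_*)$ and $c_i=\kappa^2\ell(\theta_*;s_i)$. Let $k_i$ be the value of $k$ at $s_i$. Then $\sum_ic_i\le\Lambda'$ and $\mathbb E_*\sum_ic_i=\epsilon$. Set

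$$Z_i=\prod_{j\le i}\frac{\pi_\theta(y_j\mid s_j)}{\pi_*(y_j\mid s_j)},\qquad M=\exp\big(\Lambda'/4+2+e^b\big).$$

The process $Z$ is a $P_*$-martingale with $Z_0=1$. Let $\tau$ be the first $i$ with $Z_i\ge M$, or $H$ if there is none, and let $w=P_\theta(Z_\tau\ge M)$. For $i\le\tau$ we have $Z_{i-1}<M$, and hence $Z_\tau\le e^bM$.

The event $\{i\le\tau\}$ and the quantities $c_i,k_i,Z_{i-1}$ are determined by $s_i$. A change of measure and the bound $\sum_ic_i\le\Lambda'$ give

$$\mathbb E_\theta\sum_{i\le\tau}\frac{c_i}{Z_{i-1}}\le\epsilon,\qquad\mathbb E_\theta\sum_{i>\tau}c_i\le w\Lambda'.\tag{B.2}$$

Apply (A.2) with $\alpha=Z_{i-1}/M$ for $i\le\tau$, and with $\alpha=1$ afterwards. By (B.2),

$$\mathcal G\ge2\,\mathbb E_\theta\sum_{i\le\tau}\Big(1-\frac{Z_{i-1}}M\Big)k_i-\frac{M\epsilon}2-\frac{w\Lambda'}2.\tag{B.3}$$

Let $\varphi(z)=z\log z-z+1$. The chain rule gives $\mathbb E_\theta\sum_{i\le\tau}k_i=\mathbb E_*\varphi(Z_\tau)$. Since KL divergence is at most $\chi^2$ divergence and martingale increments are orthogonal,

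$$\mathbb E_\theta\sum_{i\le\tau}Z_{i-1}k_i=\mathbb E_*\sum_{i\le\tau}Z_{i-1}^2k_i\le\mathbb E_*\sum_{i\le\tau}(Z_i-Z_{i-1})^2=\mathbb E_*(Z_\tau-1)^2.$$

The expectation in (B.3) is thus at least $\mathbb E_*\psi(Z_\tau)$, where $\psi(z)=\varphi(z)-(z-1)^2/M$. We bound $\psi$ on two ranges.

- The ratio $\varphi(z)/(z-1)^2=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$ decreases in $z$. It is at least $1/M$ at $z=M$, because $\varphi(M)\ge M$. So $\psi\ge0$ on $(0,M]$.
- On $[M,e^bM]$ we have $\psi(z)\ge z(\log M-1-e^b)=z(\Lambda'/4+1)$.

Hence $\mathbb E_*\psi(Z_\tau)\ge(\Lambda'/4+1)w$. Substituting into (B.3) cancels the terms in $\Lambda'$ and leaves

$$w\le\mathcal G/2+M\epsilon/4.$$

Finally, (A.1) and (B.2) give

$$\mathcal L(\theta)\le\mathcal G+M\epsilon+w\Lambda'\le(1+\Lambda'/2)\,\mathcal G+(1+\Lambda'/4)M\epsilon,$$

which is (4.3). If $\Lambda\ge1$ and $b\le1/\Lambda$, then $\kappa=O(1)$ and $\Lambda'=\Lambda+O(1)$. The last assertion follows from this and (B.1). ∎

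## Appendix C. Proof of Theorem 5.1

### C.1 Construction

The tokens are $\pm1$. A distribution has *bias* $z$ if it gives $+1$ the probability $p(z)=1/(1+e^{-2z})$. Let $\ell(z,w)$ be the token loss for student bias $z$ and teacher bias $w$, and write $\ell'=\partial_z\ell$. Then

$$\ell'(z,w)=(z-w)\operatorname{sech}^2z\quad\text{(reverse)},\qquad\ell'(z,w)=\tanh z-\tanh w\quad\text{(forward)}.$$

In both cases $\ell'$ has the sign of $z-w$, and for $\beta>0$,

$$\ell(z,w)\le\tfrac12(z-w)^2,\quad\partial_z\ell'=1+O(z^2+w^2),\quad\ell(\beta,-\beta)=2\beta\tanh\beta,\quad\ell'(\beta,-\beta)\le2\tanh\beta.\tag{C.1}$$

Fix $c\ge1$, $\nu\in(0,1)$, $\delta\in(0,1/2]$ and $J\ge1$. In this appendix, implied constants depend only on these four numbers, as does a sufficiently large constant $C_0$. For $K\ge2$, set

$$d=\lceil C_0(K^2+K/b^2)\rceil,\qquad\beta=\frac K{2d},\qquad\sigma=\sqrt{4c\beta},\qquad\Delta=\frac{2\log(1/\delta)}{1-\nu}.$$

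Thus $d\sigma^2/2=cK$ and $K^2/d\le1/C_0$. A response has three stages.

**The ladder.** The procedure ${\sf Climb}(0)$ succeeds immediately. For $1\le j\le d$, the procedure ${\sf Climb}(j)$ repeats the following steps.

1. If this call, including its subcalls, has already produced at least $d^4$ tokens, return failure.
2. Produce a *level-$j$ token*. If it is $-1$, return failure.
3. Call ${\sf Climb}(j-1)$. If that call succeeds, return success.

At a level-$j$ token the student has bias $z_j=\beta(2\theta_j-1)$ and the teacher has bias $-\beta$. By induction, ${\sf Climb}(j)$ produces at most $jd^4$ tokens. Its success probability $q_j(\theta)$ is positive and depends only on $\theta_1,\dots,\theta_j$.

The ladder calls ${\sf Climb}(d)$ until the first success, at most $R=\lceil J/q_d(\mathbf 1)\rceil$ times. Here $\mathbf 1=(1,\dots,1)$.

**The burst.** If the ladder succeeds, $d$ further tokens follow. Let $S_j$ be the sum of the first $j$ of them, with $S_0=0$. At the $j$th token the student has bias $\sigma\theta_j$. This token is *active* if

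$$S_{j-1}\ge\nu\sigma(j-1)-\Delta/\sigma.$$

The teacher has bias $w_j>0$ there if the token is active, and bias $0$ otherwise. We choose $w_j$ in Section C.3.

**Padding.** All remaining tokens, up to length $H=Rd^5+d$, have bias $0$ under every policy.

The stage and level are functions of the prefix, and student biases are affine in $\theta$. The student therefore has the form in Section 3.1. The reference is $\theta_*=0$, which agrees with the teacher except at active tokens.

### C.2 Ladder estimates

Let $N(\theta)$ be the probability that the ladder succeeds, and let $V_j(\theta)$ be the expected number of level-$j$ tokens.

**Lemma C.1.** For all $\theta$ and $j$, we have $N=V_j\,p(z_j)\,q_{j-1}$. Moreover, $R=O(d)$ and

$$(1-e^{-2\beta j})\coth\beta\le\frac{V_j(\mathbf 1)}{N(\mathbf 1)}\le\big(1+O(1/d)\big)\coth\beta,\tag{C.2}$$

$$N(\mathbf 1)\ge1-e^{-J},\qquad N(0)\le(J+2)e^{-K}.\tag{C.3}$$

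*Proof.* The expected number of calls to ${\sf Climb}(j-1)$ is $V_jp(z_j)$. Given the past, each call succeeds with probability $q_{j-1}$. Exactly one of them succeeds if the ladder does, and none otherwise. This proves the identity.

Suppose all level biases equal $z$. Without step 1, ${\sf Climb}(j)$ is a nearest-neighbor walk that starts at $j$, steps down with probability $p(z)$, and stops at $0$ or $j+1$. Its success probability satisfies $1/q_j^\infty=1+e^{-2z}/q_{j-1}^\infty$, so

$$1/q_j^\infty=\sum_{i=0}^je^{-2zi}.$$

Step 1 only removes attempts, so $1/q_j\ge1+e^{-2z}/q_{j-1}$. By induction, $q_j\le q_j^\infty$.

At $\theta=\mathbf 1$ we have $z=\beta$, and the walk has expected duration at most $d\coth\beta\le2d^2$. It exceeds $d^4$ steps with probability at most $2/d^2$, and otherwise step 1 has no effect. Since $q_j^\infty(\mathbf 1)\ge1/(d+1)$,

$$(1-4/d)\,q_j^\infty(\mathbf 1)\le q_j(\mathbf 1)\le q_j^\infty(\mathbf 1).$$

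This gives $R=O(d)$. It also gives (C.2), because $1/\big(p(\beta)q_{j-1}^\infty(\mathbf 1)\big)=(1-e^{-2\beta j})\coth\beta$.

Next, $N(\mathbf 1)=1-(1-q_d(\mathbf 1))^R\ge1-e^{-J}$. At $\theta=0$ we have $z=-\beta$, so $q_d^\infty(0)=e^{-K}q_d^\infty(\mathbf 1)$. Hence $N(0)\le Rq_d^\infty(0)\le(J+1)e^{-K}/(1-4/d)\le(J+2)e^{-K}$. ∎

By (C.1) and (C.2), the ladder tokens alone contribute a loss of at least $2\beta N(\mathbf 1)\sum_{j=1}^d(1-e^{-2\beta j})\ge N(\mathbf 1)(K-1)$ at $\theta=\mathbf 1$. The teacher completes the ladder with probability $N(0)$. Therefore

$$\mathcal L(\mathbf 1)\ge(1-e^{-J})(K-1),\qquad{\rm TV}(P_{\mathbf 1},P_T)\ge1-e^{-J}-(J+2)e^{-K}.\tag{C.4}$$

### C.3 The equilibrium and the mismatch

Let $f_j(\theta)$ be the probability that burst token $j$ is active, given that the ladder succeeds. It depends only on $\theta_1,\dots,\theta_{j-1}$. It is positive, because a run of $+1$ tokens keeps every token active. By Lemma C.1, $g=NF$, where

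$$F_j(\theta)=\frac{2\beta\,\ell'(z_j,-\beta)}{p(z_j)\,q_{j-1}(\theta)}+\sigma\Big[f_j(\theta)\,\ell'(\sigma\theta_j,w_j)+\big(1-f_j(\theta)\big)\,\ell'(\sigma\theta_j,0)\Big].\tag{C.5}$$

**Active tokens at $\theta=\mathbf 1$.** Put $\bar f_j=f_j(\mathbf 1)$ and $\chi=(1-\nu)\sigma/2$. The burst tokens are independent with mean $\tanh\sigma$, which is at least $\nu\sigma+\chi$ because $\sigma$ is small. The Chernoff bound with parameter $\chi$ and Hoeffding's lemma give

$$1-\bar f_j\le\exp\big(-\chi\Delta/\sigma-(j-1)\chi^2/2\big)=\delta e^{-(j-1)\chi^2/2}.$$

Consequently,

$$\bar f_j\ge1-\delta,\qquad\frac{\sigma^2}2\sum_j(1-\bar f_j)\le\frac{4\delta}{(1-\nu)^2}+O(K/d).\tag{C.6}$$

**Choice of the teacher.** Write the first term of $F_j(\mathbf 1)$ as $\sigma E_j$. By (C.1) and (C.2), $0<E_j\le(1+O(1/d))\,\sigma/c$. Define

$$w_j=\frac{\sigma+E_j\cosh^2\sigma}{\bar f_j}\quad\text{(reverse)},\qquad w_j=\operatorname{artanh}\frac{\tanh\sigma+E_j}{\bar f_j}\quad\text{(forward)}.$$

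Substitution in (C.5) gives $F(\mathbf 1)=0$. In both cases,

$$0<w_j\le\big(1+O(K/d)\big)(1+1/c)\,\sigma/\bar f_j.\tag{C.7}$$

**Lemma C.2.** Let $\Gamma=(1+1/c)^2/(1-\delta)^2$. On every response,

$$X\le(1+1/c)^2\Big(cK+\frac{24\delta}{(1-\nu)^2}\Big)+O(K^2/d).\tag{C.8}$$

If the ladder fails, then $X=0$. Under $P_*$ and given success, $X$ is stochastically dominated by

$$\big(\Gamma+O(K/d)\big)\Big(\frac{\nu\Delta+\mathcal E}{\nu^2}+\frac{\sigma^2}2\Big),\tag{C.9}$$

where $\mathcal E$ is a standard exponential variable.

*Proof.* By (C.1), $X$ is at most the sum of $w_j^2/2$ over active tokens. The inequality $f^{-2}\le1+6(1-f)$ holds on $[1/2,1]$. Combining it with (C.6) and (C.7) proves (C.8).

Let $U$ be the number of active tokens. By (C.6) and (C.7), $X\le(\Gamma+O(K/d))\,U\sigma^2/2$. Under $P_*$ the burst tokens are independent and fair, so $\exp(\nu\sigma S_l-l\nu^2\sigma^2/2)$ is a supermartingale starting at one. If $U>i$, then token $l+1$ is active for some $l\ge i$. At that $l$ the supermartingale is at least $\exp(i\nu^2\sigma^2/2-\nu\Delta)$. Ville's maximal inequality gives

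$$P_*(U>i\mid\text{success})\le\exp(\nu\Delta-i\nu^2\sigma^2/2).$$

Take $i=\lfloor2y/\sigma^2\rfloor$. Then $U\sigma^2/2>y$ has conditional probability at most $\exp\big(\nu\Delta-\nu^2(y-\sigma^2/2)\big)$, which proves (C.9). ∎

### C.4 Global convergence

**Lemma C.3.** The instance is a $b$-trap with $\bar\theta=\mathbf 1$.

*Proof.* Let $W=3(1+1/c)$ and $\mathcal B=[0,W]^d$. By (C.6) and (C.7), $w_j<\sigma W$. The signs in (C.5) show that, for every $\theta\in\mathbb R^d$,

$$g_j(\theta)<0\ \text{ if }\theta_j\le0,\qquad g_j(\theta)>0\ \text{ if }\theta_j\ge W.$$

All zeros of $g$ therefore lie in $\mathcal B$, and every solution stays in the smallest box containing $\mathcal B$ and its starting point. On that compact box, $|g_j|$ is bounded away from zero where $\theta_j\notin(0,W)$. The solution thus enters $\mathcal B$ in finite time and stays there. On $\mathcal B$, all student and teacher biases are $O(\sqrt{K/d})=O(b/\sqrt{C_0})$. This proves (T3).

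By (C.5), $F_j$ depends only on $\theta_1,\dots,\theta_j$, and neither $q_{j-1}$ nor $f_j$ depends on $\theta_j$. Since the biases are small on $\mathcal B$, (C.1) shows that $\ell'(z,-\beta)/p(z)$, $\ell'(z,w_j)$ and $\ell'(z,0)$ have positive derivatives in $z$ there. By compactness, there are $a_0,a_1>0$ such that on $\mathcal B$,

$$\partial_jF_j\ge a_0,\qquad|\partial_iF_j|\le a_1\ \ (i<j),\qquad\partial_iF_j=0\ \ (i>j).$$

Put $\omega_j=(1+2a_1/a_0)^j$, so that $a_1\sum_{i<j}\omega_i\le a_0\omega_j/2$. Define

$$\Phi(\theta)=\max_j|\theta_j-1|/\omega_j.$$

Let $\theta\in\mathcal B$ with $\theta\ne\mathbf 1$, and let $j$ attain the maximum. Integrating $\nabla F_j$ along the segment from $\mathbf 1$ to $\theta$ gives

$${\rm sign}(\theta_j-1)\,F_j(\theta)\ge\Big(a_0\omega_j-a_1\sum_{i<j}\omega_i\Big)\Phi(\theta)\ge\frac{a_0\omega_j}2\,\Phi(\theta)>0.$$

This proves (T1). Along a solution in $\mathcal B$, it also bounds the right derivative of $\Phi$ by

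$$-\tfrac12a_0\Big(\min_{\mathcal B}N\Big)\Big(\inf_{t,j}D_{jj}(t)\Big)\Phi.$$

So $\Phi$ decays exponentially, which proves (T2). ∎

### C.5 Choice of parameters

*Proof of Theorem 5.1(a).* Choose $c$ so large that $2/c\le\varepsilon/4$ and $\lambda_c:=(c-1)/(c+1)\ge\lambda$. Choose $J$ with $e^{-J}\le\varepsilon/4$. Since $\lambda_c(1+1/c)^2=1-c^{-2}<1$, we can choose $\delta$ near $0$ and $\nu$ near $1$ with $\lambda_c\Gamma<\nu^2$.

For large $C_0$, (C.9) then gives $\mathbb E_*[e^{\lambda_cX}\mid\text{success}]=O(1)$, uniformly in $K$. By (C.3),

$$\Psi_\lambda\le\Psi_{\lambda_c}=O(e^{-K}),\qquad\mathcal L(\theta_*)\le\Psi_{\lambda_c}/\lambda_c=O(e^{-K}).$$

By (C.8), $(1-\lambda_c)X\le(2+2/c)K+O(1)$. Writing $e^X=e^{(1-\lambda_c)X}e^{\lambda_cX}$ gives

$$\Psi_1\le\log\Big(1+O\big(e^{-K}e^{(2+2/c)K}\big)\Big)\le(1+\varepsilon/4)K+O(1).$$

On the other hand, (C.4) gives

$$\mathcal L(\bar\theta)\ge(1-\varepsilon/4)(K-1),\qquad{\rm TV}(P_{\bar\theta},P_T)\ge1-\varepsilon/4-O(e^{-K}).$$

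All the claims hold for sufficiently large $K$. ∎

*Proof of Theorem 5.1(b).* Take $c=1$, $\nu=1/2$, $\delta=1/100$, $J=2$ and $K=\Lambda/4-1\ge3$. For a large universal $C_0$, (C.8) gives

$$X\le4K+3.84+O(1/C_0)\le\Lambda.$$

Here $\Gamma<4.09$ and $(\nu\Delta+1)/\nu^2<41$, so (C.9) gives $\mathbb E_*[X\mid\text{success}]\le170$. By (C.3),

$$\mathcal L(\theta_*)\le680\,e^{-K}\le2000\,e^{-\Lambda/4}.$$

By (C.4), $\mathcal L(\bar\theta)\ge(1-e^{-2})(\Lambda/4-2)\ge\Lambda/10$, and the total variation is at least $1-e^{-2}-4e^{-3}>1/2$. Finally, $d=O(\Lambda^2+\Lambda/b^2)$ and $H=O(d^6)$. ∎

## Appendix D. Saturation, representation changes and stopping

*Proof of Proposition 5.2.* Use the bias notation of Appendix C.1. Let $A=b/4\ge3$ and $\epsilon=3e^{-A}$, and take two equally likely prompts. The student and teacher biases are $\theta$ and $0$ on the first prompt, and $\epsilon\theta$ and $2\epsilon A$ on the second. Then

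$$2g(\theta)=\theta\operatorname{sech}^2\theta+\epsilon^2(\theta-2A)\operatorname{sech}^2(\epsilon\theta).$$

We have $\operatorname{sech}^2A\le4e^{-2A}$. Also $\epsilon A<1/2$, so $\operatorname{sech}^2(\epsilon A)>3/4$. Hence $g(A)<0<g(2A)$, and the flow from $A$ converges to an equilibrium $\bar\theta\in(A,2A)$. Its loss is at least $\ell(3,0)/2>1/3$.

Take $\theta_*=0$. The token gap of $\bar\theta$ is at most $4A=b$, and $X\le(2\epsilon A)^2/2=18A^2e^{-2A}$. Thus $\mathcal L(\bar\theta)\le\Psi_\lambda$ forces $\lambda\ge e^{2A}/(54A^2)\ge e^{b/2}/(4b^2)$. ∎

*Proof of Proposition 6.1.* In the notation of Appendix A, we now have $G={\rm Cov}_q(u+\epsilon_\theta,v)$. The lower bound on ${\rm Cov}_q(u,v)$ in that appendix does not use linearity. By Cauchy–Schwarz and (A.3),

$$\mathbb E_\theta\sum_i\big|{\rm Cov}_q(\epsilon_\theta,v)\big|\le\zeta\sqrt{2e^b\mathcal L}.$$

The proof of Theorem 4.1 therefore gives

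$$\mathcal L\le\Psi_{e^{2b}}+e^b\langle g,\theta-\theta_*\rangle+e^{3b/2}\zeta\sqrt{2\mathcal L}.$$

Bound the last term by $\mathcal L/2+e^{3b}\zeta^2$ and rearrange. ∎

*Proof of Proposition 6.2.* Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that ${\rm TV}^2\le h^2\le D_{\rm KL}$. Let $Z_i=P_\theta(y_{\le i}\mid x)/P_T(y_{\le i}\mid x)$, and let $\varphi$ be as in Appendix B.2.

We have $(\sqrt z-1)^2\le\varphi(z)$ for all $z>0$, which handles responses with $\tau=H$. If $\tau<H$, then $Z_\tau\ge e^2$. Given the first $\tau$ tokens, the conditional $P_T$-mean of $(\sqrt{Z_H}-1)^2$ is then at most $Z_\tau+1\le\varphi(Z_\tau)$. Thus

$$h^2(P_\theta,P_T)\le\mathbb E_T\varphi(Z_\tau)=\mathbb E_\theta\sum_{i\le\tau}\ell(\theta;s_i).$$

Apply (A.1), drop $k\ge0$, and use $Z_{i-1}<e^2$ for $i\le\tau$. This gives

$$h^2(P_\theta,P_T)\le e^b\langle g^{\rm stop}(\theta),\theta-\theta_*\rangle+e^{2+2b}\,\mathbb E_TX.$$

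Finally, $P_T\le2P_*+2(\sqrt{P_T}-\sqrt{P_*})^2$ pointwise, and $h^2(P_*,P_T)\le D_{\rm KL}(P_*\Vert P_T)=\mathcal L(\theta_*)$. Therefore $\mathbb E_TX\le2(1+\Lambda)\mathcal L(\theta_*)$, which completes the proof. ∎
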